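# Learning with Restricted Training Sets: The Attainable Field Distributions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rae, Sollich and Coolen calculated the field distribution that on-line Hebbian learning produces on a training set of $\alpha N$ examples. We ask what any other learning rule could produce. We consider large perceptrons with a random noisy teacher whose output is correlated with its field. For almost every $\alpha$ we determine exactly which mean student fields, lengths and overlaps can occur together, and for almost every $\alpha<1$ exactly which joint field distributions can occur. No rule with non-zero overlap reproduces the Gaussian joint distribution of an infinite training set, and we find the least possible shift of its mean. For almost every $\alpha\le\frac14$, however, student fields and outputs alone can be distributed exactly as for an infinite training set, and we calculate the best overlap that permits this. For symmetric noise and small $\alpha$ it is asymptotically the cube of the best Hebbian overlap.

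**Contents**

1. Introduction
2. Definitions and Cavity Fields
3. Scalar Observables and Mean Field
4. Joint Field Distribution
5. Comparison with Gaussian Fields
6. Discussion

Appendix. Evaluation of the Cavity Averages

## 1. Introduction

A perceptron with $N$ inputs that is trained on $p=\alpha N$ examples becomes correlated with them, and its local fields on the training set differ from those on new inputs. For on-line Hebbian learning, Rae, Sollich and Coolen [1] obtained this effect in closed form. The student field $x$ depends on the teacher field $y$ and the output $T$ through
$$x=Ry+\Delta_1+T\Delta_2 .\tag{1}$$
Here $R$ is the student–teacher overlap, $\Delta_1$ is a centred Gaussian variable, and $\Delta_1,\Delta_2$ are independent of $y$ and $T$. They argued that an adequate theory of restricted training sets must predict non-Gaussian fields. They also found that output noise and weight noise of equal effective strength give nearly the same fields. It is natural to ask how much of this is forced by learning itself, and how much is peculiar to the Hebbian rule.

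Later dynamical theories [2–4] calculate the fields for a prescribed rule. The set of all attainable distributions has been studied in projection pursuit, where inner and outer bounds are known [5,6]. For supervised learning, Montanari and Zhou [7] give a replica conjecture and an inner bound reached by message passing. The best possible overlap is also known [8,9]. That accurate estimators must bear traces of their data has been shown for smooth likelihoods by fingerprinting arguments (see [10]), and for linear regression by bounds on the training error [11].

In this paper we obtain conditions that are both necessary and sufficient, with no restriction on the algorithm. We assume independent binary or Gaussian inputs, Gaussian teacher weights and a non-zero correlation between $y$ and $T$, and we exclude a null set of values of $\alpha$.

Section 3 finds all attainable combinations of length, overlap and conditional mean of $x$. Section 4 finds all attainable distributions of $(x,y,T)$ for $\alpha<1$. Section 5 shows how far the non-Gaussian behaviour of [1] can be reduced. At fixed generalization error and large $\alpha$, the least root-mean-square shift of the mean field is of order $\alpha^{-1}$ for weight noise, but of order $\alpha^{-3/2}(\ln\alpha)^{-1/4}$ for output noise. For $\alpha\le\frac14$ we also construct the best rule that leaves no trace in the distribution of $(x,T)$.

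## 2. Definitions and Cavity Fields

The inputs $\xi^1,\dots,\xi^p$ have independent components, either all uniform on $\{-1,1\}$ or all standard Gaussian. They form the rows of a matrix $X$. The teacher $B$ has independent centred Gaussian components of variance $1/N$. It must be random, since otherwise a rule could simply output $B$.

The teacher fields are $y_\mu=B\cdot\xi^\mu$, and the outputs $T_\mu=\pm1$ are drawn independently from
$$P(T|y)=\tfrac12[1+T\tau(y)].$$
We assume that $\tau$ is piecewise continuous and that $\rho=\int\!Dy\,y\,\tau(y)\neq0$, where $Dy$ is the standard Gaussian measure. By symmetry we take $\rho>0$. Output noise corresponds to $\tau=(1-2\lambda)\,{\rm sgn}(y)$, and weight noise to $\tau={\rm erf}(y/\sqrt2\Sigma)$.

A *rule* is any measurable way of computing a vector $J$ from the training set $D$ and independent random numbers. It may use knowledge of $\tau$ and $\alpha$. Its fields are $x_\mu=J\cdot\xi^\mu$. Limits are taken in probability, as $N\to\infty$ with $p/N\to\alpha>0$. We consider rules with deterministic limits
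$$J^2\to Q,\qquad J\cdot B\to R .$$

For an infinite training set one has $x=Ry+\sqrt{Q-R^2}\,z$, with $y$ and $z$ independent standard Gaussians. We call the resulting distribution of $(x,y,T)$ the Gaussian distribution $P_\infty$. It gives the generalization error $E_{\rm g}=\pi^{-1}\arccos(R/\sqrt Q)$. For Gaussian inputs $P_\infty$ always describes new examples. For binary inputs it does so provided $\max_i|J_i|\to0$.

We say that a rule has *shift* $d(y,T)$, a square-integrable function, if
$$\frac1p\sum_\mu(x_\mu-Ry_\mu)\,\phi(y_\mu,T_\mu)\to\int\!Dy\sum_TP(T|y)\,d(y,T)\,\phi(y,T)\tag{2}$$
for every bounded continuous $\phi$.

We use the standard facts [12] that $|X|_{\rm op}/\sqrt p\to L=1+\alpha^{-1/2}$, with bounded moments, and that for $\alpha<1$ the smallest eigenvalue of $XX^\top/N$ tends to $(1-\sqrt\alpha)^2$. In particular $p^{-1}\sum_\mu x_\mu^2$ stays bounded. So whenever the empirical distribution of $(x_\mu,y_\mu,T_\mu)$ has a deterministic limit, the shift exists and $Ry+d$ is the conditional mean of $x$.

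Our reference point is the posterior distribution of the teacher. For $0\le s<1$ put
$$Z_s(T|\omega)=\int\!Dz\,P(T|\omega+\sqrt{1-s}\,z),$$
$$F(s)=\frac{s+\ln(1-s)}2+\alpha\int\!Dv\sum_T(Z_s\ln Z_s)(T|\sqrt s\,v).$$
Call $\alpha$ *regular* if $F$ has a unique maximizer $q$. We rely on the following theorem of Barbier, Krzakala, Macris, Miolane and Zdeborová [9, Theorem 2].

> Almost every $\alpha$ is regular. For regular $\alpha$, two independent posterior samples satisfy $|B^1\cdot B^2|\to q$.

The theorem also holds for teachers with any finite number of output values. **From now on $\alpha$ is regular.**

Let $\hat B$ be the posterior mean, and $\hat B^{(\mu)}$ the posterior mean with example $\mu$ left out. The *cavity field* [13] is $\omega_\mu=\hat B^{(\mu)}\cdot\xi^\mu$, which can be computed from $D$. It is described by the scalar model
$$\omega\sim N(0,q),\qquad y|\omega\sim N(\omega,1-q),\qquad T\sim P(T|y).$$
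We write $\mathsf E$ for averages in this model, $\|f\|^2=\mathsf E f^2$, and $Z=Z_q$. Define
$$g(\omega,T)=\partial_\omega\ln Z(T|\omega)=\frac{\mathsf E[y-\omega\,|\,\omega,T]}{1-q}.$$
The appendix shows that $0<q<1$. The condition $F'(q)=0$ then gives the first of the identities
$$\alpha\|g\|^2=\frac q{1-q},\qquad \mathsf E[\omega g]=0,\qquad \mathsf E[Tg]=\rho,\tag{3}$$
and the other two follow from the definition of $g$.

For square-integrable $u(\omega,T)$ define the Gaussian smoothing
$$(Ku)(y,T)=\mathsf E[u\,|\,y,T]=\int\!Dz\;u\big(qy+\sqrt{q(1-q)}\,z,\;T\big).\tag{4}$$
Its adjoint is $K^*\phi=\mathsf E[\phi\,|\,\omega,T]$.

The operator $K$ is injective. Indeed, for each $T$ we have $P(T|y)>0$ on some interval. If $Ku=0$, the integral (4) converges absolutely and vanishes for almost every $y$ in that interval. Up to a positive factor it is the Laplace transform of $u\,e^{-\omega^2/2q(1-q)}$, so $u=0$. Consequently the functions $K^*\phi$, with $\phi$ smooth and compactly supported, are dense.

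Finally, for bounded continuous $f(\omega,T)$ put
$$U_f=\frac1p\sum_\mu f(\omega_\mu,T_\mu)\,\xi^\mu,\qquad a_f=\frac{\mathsf E[\omega f]}q,\qquad b_f=\mathsf E[fg].$$
The following facts are proved in the appendix.

**(F1)** The empirical distribution of $(y_\mu,T_\mu,\omega_\mu)$ converges to the scalar model.

**(F2)** Let $J$ and numbers $v_\mu$ be computed by a rule, with $J^2$ and $p^{-1}\sum v_\mu^2$ bounded in probability. Then $J\cdot(B-\hat B)\to0$, and for bounded continuous $\phi$,
$$\frac1p\sum_\mu v_\mu\big[\phi(y_\mu,T_\mu)-K^*\phi(\omega_\mu,T_\mu)\big]\to0 .$$

**(F3)** Both $\hat B^2$ and $\hat B\cdot B$ tend to $q$. Both $U_f\cdot B$ and $U_f\cdot\hat B$ tend to $qa_f+(1-q)b_f$. Moreover
$$U_f^2\to\frac{\|f\|^2}\alpha+qa_f^2+(1-q)(2a_fb_f-b_f^2).\tag{5}$$

## 3. Scalar Observables and Mean Field

It is convenient to replace $U_f$ by
$$A_f=U_f-(a_f-b_f)\hat B-b_fB ,$$
which is also linear in $f$. Substituting (F3) and polarizing, we find
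$$A_f\cdot B\to0,\qquad A_f\cdot\hat B\to(1-q)\,\mathsf E[fg],\qquad A_f\cdot A_h\to\frac{\mathsf E[fh]}\alpha .\tag{6}$$
Thus $f\mapsto\sqrt\alpha A_f$ is asymptotically an isometry into the space orthogonal to the teacher. Together with (3), this gives
$$\Big|\alpha A_f-\frac{\hat B-qB}{1-q}\Big|^2\to\alpha\|f-g\|^2 .\tag{7}$$

Now let $J$ be any rule of bounded length, and write $R_N=J\cdot B$. By (F2), $J\cdot\hat B=R_N+o(1)$. Hence
$$J\cdot A_f=\frac1p\sum_\mu x_\mu f(\omega_\mu,T_\mu)-a_fR_N+o(1),\tag{8}$$
and (7) implies
$$|\alpha\,J\cdot A_f-R_N|\le\sqrt\alpha\,|J|\,\|f-g\|+o(1).\tag{9}$$
If $f=K^*\phi$, then $a_f=\mathsf E[\omega\phi]/q=\mathsf E[y\phi]$. Applying (F2) with $v_\mu=x_\mu$ turns (8) into
$$J\cdot A_{K^*\phi}=\frac1p\sum_\mu(x_\mu-R_Ny_\mu)\,\phi(y_\mu,T_\mu)+o(1).\tag{10}$$

Suppose that the rule has limits $Q$, $R$ and shift $d$. Since $A_f\cdot B\to0$, we may replace $J$ by $J-RB$ on the left of (10). The Cauchy–Schwarz inequality and (6) then give
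$$|\mathsf E[d\phi]|\le\sqrt{(Q-R^2)/\alpha}\;\|K^*\phi\| .$$
By the Riesz theorem there is a function $u(\omega,T)$ with $\alpha\|u\|^2\le Q-R^2$ and $\mathsf E[d\phi]=\mathsf E[u\,K^*\phi]$ for all $\phi$. In other words, $d=Ku$. Letting $f=K^*\phi$ approach $g$ in (9), we also obtain $R=\alpha\mathsf E[ug]$.

There are no further constraints. For bounded continuous $u$, consider
$$J_u=\frac\alpha p\sum_\mu u(\omega_\mu,T_\mu)\,\xi^\mu-\alpha(a_u-b_u)\hat B .\tag{11}$$
This is a weighted Hebbian sum, with a reaction term of the kind familiar from message passing [14]. It depends only on $D$, and it equals $\alpha A_u+\alpha b_uB$. By (6) and (10) it has overlap $R=\alpha\mathsf E[ug]$, squared length $R^2+\alpha\|u\|^2$ and shift $Ku$. Adding an independent isotropic Gaussian vector raises $Q$ to any larger value, without changing $R$ or the shift.

For general square-integrable $u$, take bounded continuous $u_k\to u$ and let $k$ grow sufficiently slowly with $N$. This gives the limits $Q$ and $R$, and gives (2) for a countable $L^2$-dense set of $\phi$. The Cauchy–Schwarz inequality and (F1) extend (2) to all bounded continuous $\phi$. We have proved the following.

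**Result 1.** *For regular $\alpha$, a rule with squared length $Q$, overlap $R$ and shift $d$ exists if and only if there is a function $u(\omega,T)$ such that*
$$d=Ku,\qquad R=\alpha\,\mathsf E[ug],\qquad Q\ge R^2+\alpha\|u\|^2 .\tag{12}$$
*The function $u$ is determined by $d$.*

As a check, take on-line Hebbian learning with rate $\eta$, weight decay $\gamma$ and an initial vector independent of the teacher. The solution (1) has $d=u=\kappa T$, where $\kappa=\eta(1-e^{-\gamma t})/\alpha\gamma$ is the mean of $\Delta_2$. Equation (12) gives $R=\alpha\kappa\rho$, as found in [1]. Comparison with $Q(t)$ in [1] shows that the slack in the inequality is $Q_0e^{-2\gamma t}+\eta^2(1-e^{-2\gamma t})/2\gamma$.

Conversely, any rule whose fields have the form (1) must have $u\propto T$, and therefore $R^2/Q\le\rho^2/(\rho^2+1/\alpha)$. This is the value approached in [1] at long times and small weight decay. Optimizing over all $u$ instead gives $u\propto g$ and the Bayes value $R^2/Q=q$.

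For output noise with $0\le\lambda<\frac12$, the middle condition in (12) becomes very simple. Let $\mathcal N_v$ be the centred Gaussian density of variance $v$. Then $\partial_\omega Z=T(1-2\lambda)\mathcal N_{1-q}$, and $\mathcal N_q\mathcal N_{1-q}=(2\pi)^{-1/2}\mathcal N_{q(1-q)}$. With $d(0,T)$ given by the integral (4), we obtain
$$d(0,+)-d(0,-)=\frac{2R}{\alpha\rho}.\tag{13}$$
Every rule thus separates the mean fields of the two classes by exactly the Hebbian amount at the teacher's decision boundary.

## 4. Joint Field Distribution

Take a rule with limits $Q$ and $R$. Replacing $J$ by zero when $J^2>Q+1$ does not affect any limit. The averaged empirical distribution of $(x_\mu,y_\mu,T_\mu,\omega_\mu)$ then has bounded second moments. Any subsequential limit therefore extends the scalar model by a square-integrable variable $x$.

Apply (F2) with $v_\mu=\chi(x_\mu,\omega_\mu,T_\mu)$, where $\chi$ is bounded and continuous. This gives $\mathsf E[\chi\,(\phi-K^*\phi)]=0$, so $x$ and $y$ are independent given $(\omega,T)$. Writing $M(x|\omega,T)$ for the conditional distribution of $x$, we have
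$$P(x|y,T)=\int\!Dz\;M\big(x\,\big|\,qy+\sqrt{q(1-q)}\,z,\;T\big).\tag{14}$$
Next, (8) and (9) combine to give
$$\Big|\frac\alpha p\sum_\mu x_\mu f(\omega_\mu,T_\mu)-(1+\alpha a_f)R_N\Big|\le\sqrt\alpha\,|J|\,\|f-g\|+o(1).\tag{15}$$
The normalized sum is bounded in mean square, so we may average it. Letting $f\to g$ and using $a_g=0$, we find
$$R=\alpha\,\mathsf E[xg].\tag{16}$$

For $\alpha<1$, every kernel $M$ with $\mathsf Ex^2<\infty$ occurs. To see this we interpolate prescribed fields, as was done for unlabelled data in [5]. Represent the kernel as $x=\Psi(\omega,T,\zeta)$, with $\zeta$ independent and uniform on $[0,1]$. Assume first that $\Psi$ is bounded and continuous. Draw independent $\zeta_\mu$, let $\mathbf x$ have components $\Psi(\omega_\mu,T_\mu,\zeta_\mu)$, and set
$$J=X^\top(XX^\top)^{-1}\mathbf x+J_\perp,\qquad XJ_\perp=0 .$$
The first term has squared length at most $\alpha\mathsf Ex^2/(1-\sqrt\alpha)^2+o(1)$. We give $J_\perp$ a random direction and use its length to adjust $Q$.

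The fields of $J$ are exactly the components of $\mathbf x$. By (F1) and the law of large numbers, their empirical distribution converges to (14). By (15), $R_N$ converges to (16). A general $\Psi$ is approximated in mean square by bounded continuous ones of no larger norm, which are changed slowly with $N$ as before.

**Result 2.** *For regular $\alpha$, every limiting joint field distribution has the form (14) with $\mathsf Ex^2<\infty$, and the overlap is given by (16). For regular $\alpha<1$, every such distribution is produced by some rule, and any $Q\ge\alpha\mathsf Ex^2/(1-\sqrt\alpha)^2$ can be prescribed.*

## 5. Comparison with Gaussian Fields

We now normalize to $Q=1$, so that fixing $R$ fixes $E_{\rm g}$. The distribution $P_\infty$ has zero shift. Hence $\|d\|$ is a lower bound on the root-mean-square displacement of $x$ needed to turn $P(x|y,T)$ into $P_\infty(x|y,T)$. By Result 1, its least value over all rules is
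$$\delta(R)=\min\big\{\|Ku\|:\ \alpha\mathsf E[ug]=R,\ \ \alpha\|u\|^2\le1-R^2\big\}.\tag{17}$$
For $0<R\le\sqrt q$ the feasible set contains $u=Rg/(\alpha\|g\|^2)$. It is weakly compact, so the minimum is attained. The minimum is positive because $K$ is injective.

We evaluate (17) at fixed $R\in(0,1)$ for large $\alpha$. By (3), $q/(1-q)\ge\alpha\rho^2$, so $q\to1$.

For weight noise, let $S=\partial_y\ln P(T|y)$. Its squared norm is the Fisher information
$$I=\int\!Dy\,\frac{\tau'(y)^2}{1-\tau(y)^2}<\infty .$$
Since $g=K^*S$, we have $R=\alpha\mathsf E[dS]$, which is a version of the fingerprinting identity [10]. This identity and the feasible choice $u\propto g$ give
$$\frac R{\alpha\sqrt I}\le\delta(R)\le\frac R{\alpha\|g\|}.$$
Now $g$ is the orthogonal projection of $S$ onto functions of $(\omega,T)$. For bounded continuous $\phi$ we have $\|\phi(\omega,T)-\phi(y,T)\|\to0$ as $q\to1$. Approximating $S$ by such $\phi$ shows that $\|g\|^2\to I$, so the two bounds meet.

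For output noise with $0<\lambda<\frac12$, put $\epsilon=1-q$. The constants implied by $\asymp$ and $\lesssim$ below depend only on $\lambda$ and $R$. Both $Z$ and $P(T|y)$ lie in $[\lambda,1]$. Hence
$$\|g\|^2\asymp\int\!d\omega\,\mathcal N_q\,\mathcal N_\epsilon^2\asymp\epsilon^{-1/2},$$
and (3) gives $\epsilon\asymp\alpha^{-2}$. Expand in orthonormal Hermite polynomials $h_n$:
$$u=\sum_nu_n(T)\,h_n(\omega/\sqrt q),\qquad d=\sum_nq^{n/2}u_n(T)\,h_n(y).$$
Then $\|u\|^2\asymp\sum_{n,T}u_n^2$ and $\|d\|^2\asymp\sum_{n,T}q^nu_n^2$. The odd $h_n$ vanish at zero, and $h_{2j}(0)^2=4^{-j}\binom{2j}j$. Thus $h_n(0)^2\le1$ and
$$H_m:=\sum_{n\le m}h_n(0)^2\asymp\sqrt m .$$

Split the series for $d(0,T)$ at $n=m$ and apply the Cauchy–Schwarz inequality to both parts. Equation (13) gives
$$\alpha^{-1}\lesssim m^{1/4}\|d\|+(q^m/\epsilon)^{1/2}\|u\| .$$
Take $m=\lceil4\epsilon^{-1}\ln\alpha\rceil$. Since $\|u\|\le\alpha^{-1/2}$, the last term is $O(\alpha^{-3/2})$. Therefore $\|d\|\gtrsim\alpha^{-3/2}(\ln\alpha)^{-1/4}$.

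For the converse, take $m=\lceil\epsilon^{-1}\ln\alpha\rceil$ and
$$d(y,T)=\frac{TR}{\alpha\rho H_m}\sum_{n\le m}h_n(0)h_n(y).$$
This satisfies (13) and has $\|d\|^2\asymp\alpha^{-3}(\ln\alpha)^{-1/2}$. It is feasible for large $\alpha$, because $q^{-m}\asymp\alpha$ and so $\alpha\|u\|^2\lesssim\alpha q^{-m}\|d\|^2\to0$.

**Result 3.** *For regular $\alpha$, $Q=1$ and $0<R\le\sqrt q$, the least attainable $\|d\|$ is given by (17) and is positive. For fixed $R\in(0,1)$, as $\alpha\to\infty$ through regular values,*
$$\delta(R)\sim\frac R{\alpha\sqrt I}\quad\text{(weight noise, }\Sigma>0),$$
$$\delta(R)\asymp\frac1{\alpha^{3/2}(\ln\alpha)^{1/4}}\quad\text{(output noise, }0<\lambda<\tfrac12).$$

The Hebbian value is $R/\alpha\rho$ in both cases. Its order in $\alpha$ is therefore optimal for weight noise, but not for output noise.

The shift involves the teacher field, which the learner does not observe. The field histograms and training errors of [1] involve only $(x,T)$, and there the deviation can be removed altogether. Call a rule with $Q=1$ *gap-free* if the empirical distribution of $(x_\mu,T_\mu)$ converges to the $(x,T)$-marginal of $P_\infty$. Such a rule has a Gaussian student field distribution. Its training error equals the generalization error that $P_\infty$ gives relative to the noisy teacher.

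Let $C(R)$ be the maximum of $\mathsf E[xg]$ over all distributions of $(x,\omega,T)$ in which $(x,T)$ has this marginal and $(\omega,T)$ follows the scalar model. The maximum is attained by ranking $x$ and $g$ in the same order within each class. In terms of conditional quantile functions,
$$C(R)=\sum_TP(T)\int_0^1\!dr\;F^{-1}_{x|T}(r)\,F^{-1}_{g|T}(r).$$
This is continuous in $R$, because $Ry+\sqrt{1-R^2}\,z$ is continuous in mean square. Equation (16) holds for every subsequential limit, so the overlap of a gap-free rule is at most
$$R_*=\max\{R\in[0,1]:\ R\le\alpha C(R)\}.\tag{18}$$

The function $Z(T|\cdot)$ is bounded and not constant, so $g(\cdot,T)$ is not constant. Hence $C(0)>0$ and $R_*>0$.

Now suppose $\alpha\le\frac14$. Since $\|g\|^2\le1/(1-q)$, equation (3) gives $q\le\alpha$, and then $\alpha C(1)\le\alpha\|g\|<1$. By continuity, $R_*=\alpha C(R_*)$. Apply Result 2 to the kernel $M(x|\omega,T)$ of the maximizing distribution at $R_*$. We may prescribe $Q=1$, because $\mathsf Ex^2=1$ and $\alpha\le(1-\sqrt\alpha)^2$. The resulting rule has overlap $R_*$ and is gap-free.

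Finally let $\tau$ be odd and $\alpha\to0$, so that $q\to0$. The function $\tau_q(\omega)=\int\!Dz\,\tau(\omega+\sqrt{1-q}\,z)$ is odd, each of its derivatives is bounded uniformly for $q\le\frac12$, and $\tau_q'(0)\to\rho$. In a fixed neighbourhood of $\omega=0$,
$$g=\frac{T\tau_q'(\omega)}{1+T\tau_q(\omega)}=T\tau_q'(0)-\tau_q'(0)^2\,\omega+O(\omega^2).$$
The complement of this neighbourhood has probability exponentially small in $1/q$, and $\mathsf Eg^4\le3/(1-q)^2$. Hence, in mean square,
$$g=T\tau_q'(0)-\rho^2\omega+o(\sqrt q).$$
It follows from (3) that $q\sim\alpha\rho^2$. Since $\mathsf E[xT]=R\rho$, we also have, uniformly in $R$,
$$C(R)=R\rho\,\tau_q'(0)+\rho^2\sqrt q\,[c(R)+o(1)],\qquad c(R)=\max\frac{\mathsf E[-x\omega]}{\sqrt q}\le1 .$$
The equation $R_*=\alpha C(R_*)$ now shows that $R_*\to0$. Taking $x=Ry+\sqrt{1-R^2}\,z$ and $\omega=qy-\sqrt{q(1-q)}\,z$, with the same $z$, shows that $c(R_*)\to1$. Thus $R_*\sim\alpha\rho^2\sqrt q$.

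**Result 4.** *For regular $\alpha$, no gap-free rule has overlap above $R_*$. For regular $\alpha\le\frac14$, the value $R_*>0$ is attained. If $\tau$ is odd, then as $\alpha\to0$ through regular values,*
$$R_*\sim(\alpha\rho^2)^{3/2}.$$

In the same limit the best Hebbian overlap, normalized to $Q=1$, is asymptotically $(\alpha\rho^2)^{1/2}$.

## 6. Discussion

The Hebbian solution of [1] corresponds to one direction, $u\propto T$, in the infinite-dimensional family (12), which contains the mean fields of all rules. Some of its features are unavoidable. Learning always displaces the joint distribution from $P_\infty$, and for output noise the separation (13) is the same for every rule.

Other features depend on the rule. The close agreement between the two noise models fails for the rules of least shift. For $\alpha\le\frac14$, non-Gaussian student fields and the gap between training and generalization can be eliminated, at the price given in Result 4.

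Our necessary conditions apply to every on-line rule with deterministic limits whose initial vector is independent of the teacher. The rules that attain them use posterior means, and we do not claim that they are on-line or efficient. We have not determined the attainable joint distributions for $\alpha\ge1$, or the smallest $Q$ compatible with a given joint distribution. Whether (18) is attained for $\alpha>\frac14$ also remains open.

## Appendix. Evaluation of the Cavity Averages

We write $\langle\cdot\rangle$ for the average over independent posterior samples $B^1,B^2,\dots$ (replicas), and $\mathbb E$ for the average over the data. Given $D$, the teacher is distributed as one more replica. We put $y^k_\mu=B^k\cdot\xi^\mu$.

**Sign of the overlap.** Along a subsequence, the array $(B^k\cdot B^l)$ converges in distribution to an exchangeable positive semidefinite array. It has unit diagonal and off-diagonal entries $\pm q$. By the Dovbysh–Sudakov theorem [15], the off-diagonal entries of such an array are the scalar products of independent samples from a random measure on a Hilbert space. By continuity, $|\sigma\cdot\sigma'|=q$ for all $\sigma,\sigma'$ in the support, including $\sigma=\sigma'$. The support is therefore contained in a pair $\{\sigma,-\sigma\}$.

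Suppose that $q>0$ and that, with positive probability, both points carry mass. For any $m$, a sufficiently large number of replicas then contains $m$ of each sign, with probability bounded below independently of $m$. The mean of these $2m$ replicas has squared length $(1-q)/2m+o(1)$.

However, the Hebbian vector $U_T=p^{-1}\sum T_\mu\xi^\mu$ has length at most $L+o(1)$, and $U_T\cdot B^k\to\rho$ for each $k$. This is a contradiction for large $m$. Hence $B^1\cdot B^2\to q$.

All these products have bounded moments. It follows that $\hat B^2\to q$, $\hat B\cdot B\to q$ and $U_T\cdot\hat B\to\rho$. The last limit shows that $q>0$, and $q<1$ because $F(s)\to-\infty$ as $s\to1$. Itô's formula for $Z_s$ along a Brownian path gives $2F'(q)=\alpha\|g\|^2-q/(1-q)$, as used in (3).

The posterior covariance $\Gamma$ satisfies
$${\rm tr}\,\Gamma^2=\big\langle[(B^1-\hat B)\cdot(B^2-\hat B)]^2\big\rangle\to0 .$$
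Since $J\cdot\Gamma J\le J^2({\rm tr}\,\Gamma^2)^{1/2}$, this proves the first part of (F2).

**Removing two examples.** Let $\langle\cdot\rangle_c$ be the posterior without examples 1 and 2, and $\hat B^c$ its mean. The preceding argument applies to it as well. Since $\hat B^c$ is a conditional expectation of $\hat B^{(j)}$ for $j=1,2$,
$$\mathbb E|\hat B^{(j)}-\hat B^c|^2\to q-q=0 .$$
Both vectors are independent of $\xi^j$, so $\omega_j=\hat B^c\cdot\xi^j+o(1)$.

The expected sum of fourth powers of the components is $3/N$ for a replica, and at most $3/N$ for $\hat B^c$. The central limit theorem therefore applies conditionally on these vectors. For cavity replicas it gives, in the limit,
$$y_j^k=\omega_j+\sqrt{1-q}\,z_j^k,\tag{A1}$$
where $\omega_j/\sqrt q$ and $z_j^k$ are all independent standard Gaussians. Treating the teacher as a replica, we see that $(y_j,T_j,\omega_j)$, $j=1,2$, become independent copies of the scalar model. This determines the limiting mean and variance of empirical averages, and proves (F1).

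Using two replicas in (A1), we find for bounded, almost everywhere continuous $\chi$ that
$$\langle\chi(y_1^1,y_2^1)\rangle_c-\int\!Dz\,Dz'\,\chi\big(\omega_1+\sqrt{1-q}\,z,\ \omega_2+\sqrt{1-q}\,z'\big)\to0$$
in mean square. The full posterior is the cavity posterior reweighted by $\pi^k=P(T_1|y_1^k)P(T_2|y_2^k)$. The normalization is $Z(T_1|\omega_1)Z(T_2|\omega_2)+o(1)$, and $Z$ is continuous and positive. With $e_\mu=\phi(y^1_\mu,T_\mu)-K^*\phi(\omega_\mu,T_\mu)$, we conclude that
$$\langle e_1\rangle\to0,\qquad\langle e_1e_2\rangle\to0 .\tag{A2}$$
The second part of (F2) follows, because
$$\Big\langle\Big(\frac1p\sum_\mu v_\mu e_\mu\Big)^2\Big\rangle\le\frac1p\sum_\mu v_\mu^2\;\Big(\frac1{p^2}\sum_{\mu\nu}\langle e_\mu e_\nu\rangle^2\Big)^{1/2}\to0 .$$

By (F1), $U_f\cdot B\to\mathsf E[yf]=qa_f+(1-q)b_f$, and by (F2) the same holds for $U_f\cdot\hat B$. Only (5) remains. Since $|U_f-U_h|\le L\|f-h\|+o(1)$, it suffices to prove it for a dense set of $f$.

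**Smooth teachers.** Assume for now that $\tau$ has bounded derivatives of all orders and that $P(T|y)\ge c>0$. Let $f=K^*\phi$ with $\phi$ smooth and compactly supported. Put
$$\phi_\mu^k=\phi(y^k_\mu,T_\mu),\qquad V^k=\frac1p\sum_\mu\phi_\mu^k\,\xi^\mu,\qquad W=V^1\cdot V^2 .$$
By (A2), $U_f^2=\langle W\rangle+o(1)$. As $W$ has bounded moments, it is enough to show that $W\to w$, where $w$ is the right-hand side of (5).

Let $G=\tanh(W-w)$, and let $G^c$ be the same quantity with the terms $\mu=1,2$ omitted from $V^1$ and $V^2$. Consider the reference distribution in which the two replicas are drawn from the cavity posterior, while $\xi^1,\xi^2$ and uniform signs $T_1,T_2$ are independent of everything else. The true distribution has density at most $4/c^2$ with respect to it.

Under the reference distribution, the scalar products of $\xi^1,\xi^2$ with the truncated sums are $O(1)$ in $L^2$. Hence $G-G^c$ is $O(1/N)$ in $L^2$, whereas $\xi^1\cdot\xi^2$ is $O(\sqrt N)$. Symmetry among the examples now gives
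$$\mathbb E\langle WG\rangle=\frac1\alpha\mathbb E\langle\phi_1^1\phi_1^2\,G^c\rangle+\mathbb E\langle\xi^1\!\cdot\xi^2\,\phi_1^1\phi_2^2\,G^c\rangle+o(1).\tag{A3}$$

Given the rest of the data, $(T_1,T_2)$ has probability $\langle\pi^1\rangle_c$. For a function $Y$ of the data and two replicas we therefore have
$$\mathbb E\langle Y\rangle=\mathbb E\sum_{T_1T_2}\frac{\langle Y\pi^1\pi^2\rangle_c}{\langle\pi^1\rangle_c}=\sum_{n\ge0}\mathbb E\sum_{T_1T_2}\Big\langle Y\pi^1\pi^2\prod_{k=3}^{n+2}(1-\pi^k)\Big\rangle_c .$$
Here $0\le1-\pi^k\le\theta:=1-c^2$. As $G^c$ does not involve examples 1 and 2, we can average over $\xi^1,\xi^2$ first, at fixed replicas. In the first term of (A3), these averages tend by (A1) to constants whose sum over $n$ is $\|f\|^2$.

For the second term, put
$$\Phi_n=\sum_{T_1T_2}\phi_1^1\phi_2^2\,\pi^1\pi^2\prod_{k=3}^{n+2}(1-\pi^k).$$
Each partial derivative of $\Phi_n$ in the fields, of order at most three, is $O(\theta^n)$. Integration by parts gives
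$$\mathbb E_{\xi^1\xi^2}[\xi^1\!\cdot\xi^2\,\Phi_n]=\sum_{kl}B^k\!\cdot\!B^l\;\mathbb E_{\xi^1\xi^2}\frac{\partial^2\Phi_n}{\partial y_1^k\,\partial y_2^l}+O\Big(\theta^n\sum_i\Big(\sum_k|B_i^k|\Big)^3\Big).$$
For Gaussian inputs there is no error term. For binary inputs, use the identity $\mathbb E[st\,\Phi(s,t)]=\frac14\iint_{[-1,1]^2}\partial_s\partial_t\Phi$ for each pair $(s,t)=(\xi^1_i,\xi^2_i)$, followed by the mean value theorem. The error has expectation $O((n+2)^3\theta^nN^{-1/2})$.

The main term converges in mean to the constant obtained by substituting $B^k\cdot B^l=q+(1-q)\delta_{kl}$ and (A1). Its mean absolute value is $O((n+2)^2\theta^n)$, so we may sum the limits over $n$.

To do this, write $\Lambda=Zf$, use subscripts for the two examples, and use primes for $\partial_\omega$. The average over the $z_j^k$ gives $\Lambda_1Z_2$ for replica 1, $Z_1\Lambda_2$ for replica 2, and $1-Z_1Z_2$ for each other replica. In the part proportional to $q$, the derivatives combine to $\partial_{\omega_1}\partial_{\omega_2}$. In the part proportional to $1-q$, both act on the same replica. Summing the geometric series and its derivative, we obtain
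$$q\,\Lambda_1'\Lambda_2'+(1-q)\big[\Lambda_1'\,Z_2'f_2+Z_1'f_1\,\Lambda_2'-Z_1'f_1\,Z_2'f_2\big].$$
On summing over $T$ and averaging over $\omega$, $\Lambda'$ becomes $a_f$ and $Z'f$ becomes $b_f$.

The constants in (A3) thus add up to $w$, and $\mathbb E\langle WG\rangle=w\,\mathbb E\langle G\rangle+o(1)$. This says that $\mathbb E\langle(W-w)\tanh(W-w)\rangle\to0$, so $W\to w$.

**General teachers.** Choose $\tau^-$ of the smooth kind just treated, close to $\tau$ in $L^1(Dy)$. Generate the outputs $T_\mu$ and $T_\mu^-$ from the same field and the same uniform random number. They then disagree with limiting probability $\frac12\int\!Dy\,|\tau-\tau^-|$.

We introduce two further problems. The first has $\alpha^-N$ examples with outputs $T^-$. The second has $\alpha^+N$ examples with the four-valued outputs $(T,T^-)$. The three training sets are nested, and $\alpha^-<\alpha<\alpha^+$ are chosen regular for their respective problems. Let $q^-$ and $q^+$ be the corresponding overlaps. The argument for the sign of the overlap applies to both.

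Now let $\tau^-\to\tau$ and $\alpha^\pm\to\alpha$. Gaussian smoothing contracts the $L^1$ distance, and $Z\ln Z$ is uniformly continuous on $[0,1]$. Hence the functions $F$ of both problems converge uniformly to the original $F$. Its maximizer is unique, so $q^\pm\to q$.

With example $\mu$ left out, the posterior means of the original and the smooth problem are both conditional expectations of the posterior mean of the four-valued problem. Therefore
$$\limsup_N\,\mathbb E(\omega_\mu-\omega_\mu^-)^2\le2(q^+-q)+2(q^+-q^-)\to0 .$$
For bounded Lipschitz $f$, the coefficients of $U_f$ in the original and the smooth problem are thus close in mean square. The bound on $|X|_{\rm op}$ shows that the two vectors are close in probability.

The right-hand sides of (5) converge as well, since they depend continuously on $q$, $\mathsf Ef^2$, $\mathsf E[\omega f]$ and $\mathsf E[yf]$. This proves (5) for general $\tau$.

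## References

[1] H. C. Rae, P. Sollich and A. C. C. Coolen, *On-line learning with restricted training sets: an exactly solvable case*, cond-mat/9811231.

[2] A. C. C. Coolen and D. Saad, *Dynamics of learning with restricted training sets I, II*, cond-mat/9909402 and cond-mat/9909428.

[3] J. A. F. Heimel and A. C. C. Coolen, *Supervised learning with restricted training sets: a generating functional analysis*, cond-mat/0102272.

[4] P. Luo and K. Y. M. Wong, *Dynamical and stationary properties of on-line learning from finite training sets*, cond-mat/0208578.

[5] P. J. Bickel, G. Kur and B. Nadler, *Projection pursuit in high dimensions*, Proc. Natl. Acad. Sci. USA 115 (2018).

[6] A. Montanari and K. Zhou, *Overparametrized linear dimensionality reductions: from projection pursuit to two-layer neural networks*, arXiv:2206.06526.

[7] A. Montanari and K. Zhou, *Replica symmetry breaking and algorithmic thresholds in empirical risk minimization under multi-index model*, arXiv:2606.28573.

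[8] M. Opper and D. Haussler, Phys. Rev. Lett. 66 (1991) 2677.

[9] J. Barbier, F. Krzakala, N. Macris, L. Miolane and L. Zdeborová, *Optimal errors and phase transitions in high-dimensional generalized linear models*, arXiv:1708.03395.

[10] T. T. Cai, Y. Wang and L. Zhang, *Score attack: a lower bound technique for optimal differentially private learning*, arXiv:2303.07152.

[11] C. Cheng and R. F. Barber, *Is memorization helpful or harmful? Prior information sets the threshold*, arXiv:2602.09405.

[12] Z. D. Bai and Y. Q. Yin, Ann. Probab. 21 (1993) 1275; R. Vershynin, *High-Dimensional Probability*, Cambridge University Press (2018), Chapter 4.

[13] M. Mézard, J. Phys. A 22 (1989) 2181; M. Opper and O. Winther, Phys. Rev. Lett. 76 (1996) 1964.

[14] S. Rangan, *Generalized approximate message passing for estimation with random linear mixing*, Proc. IEEE ISIT (2011).

[15] D. Panchenko, *The Sherrington–Kirkpatrick Model*, Springer (2013), Chapter 1.
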